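\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Rs}{R_{\mathrm{sym}}}
\newcommand{\Rb}{R_{\mathrm{bal}}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Multi-Task Averaging on a Path Matches Every\\ Convex Combination up to a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman, Gupta and Frigyik proved that multi-task averaging (MTA) estimates are convex combinations of the sample averages, and found the minimum risk task similarity for two tasks. We prove a converse to their convexity theorem. For any number $T$ of tasks and any means and variances, there is one MTA estimator, supported on a path, whose mean squared error on every task is at most $14$ times that of the best convex combination for that task. We also extend the two-task optimum. For distinct means and variance-normalized risk, an optimal symmetric similarity matrix exists, and every such matrix is a path. With equal variances, its risk exceeds that of the best doubly stochastic combination by a factor whose worst case has order exactly $\sqrt{\log T/\log\log T}$. Like the two-task optimum, these choices of similarity depend on the true means.
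\end{abstract}

\section{Introduction}
Since \citet{Stein} it has been known that several means can be estimated more accurately together than one at a time. Multi-task averaging (MTA), introduced by \citet{FGF11,FGF14}, does this by penalizing the differences between the estimates of similar tasks. The main theorem on MTA states that for every non-negative similarity matrix $A$, each estimate is a convex combination of the single-task sample averages.

That theorem limits what MTA can achieve: on no task can it beat the best convex combination. It does not say whether MTA can come close to this limit. There is reason for doubt, because the best combination is chosen separately for each task, whereas the MTA weights of all tasks are rows of one inverse matrix and constrain one another. Feldman et al.\ found the best $A$ for two tasks. For more tasks they judged the problem analytically intractable and optimized only over constant matrices.

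In this work we show that MTA reaches the limit up to an absolute constant, on all tasks at once and for any number of tasks. Each task needs to be tied only to its two neighbors in the order of the means. We then determine the shape of the best symmetric $A$ and the cost of requiring symmetry. All of these are oracle results. They describe what the best similarity matrix achieves, and they do not estimate it from data.

Section~\ref{sec:mta} sets up the problem and Section~\ref{sec:related} reviews related work. Section~\ref{sec:theory} states the results. Section~\ref{sec:example} compares choices of $A$ for equally spaced means, where the risk falls from order $T$ for the best constant matrix to order $\log T$ for ours.

\section{Multi-Task Averaging}\label{sec:mta}
\begin{table}[t]
\centering
\caption{Key Notation}\label{tab:notation}
\begin{tabular}{l|l}
\hline
$T\ge2$ & number of tasks\\
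$\mu_t,\ \sigma_t^2,\ N_t$ & mean, variance and sample size of task $t$\\
$\bar Y$ & vector of sample averages\\
$p_t=N_t/\sigma_t^2$ & precision of $\bar Y_t$, with $0<p_t<\infty$\\
$P=\diag(p),\ \Sigma=P^{-1}$ & precision and covariance matrices of $\bar Y$\\
$m_i=p_1+\dots+p_i,\ n=m_T$ & cumulative and total precision, with $m_0=0$\\
$\delta_i=\mu_{i+1}-\mu_i$ & gaps, when the means are sorted\\
$L=L(A)=\diag(A\one)-A$ & graph Laplacian of $A$\\
$W=W(A)$ & MTA solution matrix\\
$e_t$ & $t$th coordinate vector\\
$\lesssim,\ \gtrsim$ & inequalities up to an absolute constant\\
\hline
\end{tabular}
\end{table}

Task $t$ provides $N_t$ iid real samples with mean $\mu_t$ and finite variance $\sigma_t^2$, and the tasks are independent. Nothing else is assumed about the distributions. Table~\ref{tab:notation} lists the notation. A \emph{similarity matrix} is a $T\times T$ matrix $A$ with finite non-negative entries and zero diagonal. The MTA estimate is
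\begin{equation}\label{eq:mta}
Y^*=W(A)\bar Y,\qquad W(A)=(I+\Sigma L(A))^{-1}.
\end{equation}
We have absorbed the factor $\gamma/T$ of \citet{FGF11} into $A$. For symmetric $A$, the estimate minimizes
\[
\sum_t p_t(\bar Y_t-y_t)^2+\sum_{r<s}A_{rs}(y_r-y_s)^2 .
\]
Feldman et al.\ also use (\ref{eq:mta}) with asymmetric $A$, and their convexity theorem covers that case.

For a fixed matrix $M$, the error of $M\bar Y$ on task $t$ is
\[
\MSE_t(M)=\sum_s\frac{M_{ts}^2}{p_s}+\big((M\mu)_t-\mu_t\big)^2 .
\]
The error of the best convex combination for task $t$ is therefore
\begin{equation}\label{eq:phi}
\phi_t=\min\Big\{\sum_s\frac{w_s^2}{p_s}+(w^\top\mu-\mu_t)^2:\ w\ge0,\ w^\top\one=1\Big\}.
\end{equation}
When a single number is needed, we use the normalized risk
\begin{equation}\label{eq:risk}
R(M)=\sum_tp_t\,\MSE_t(M)=v+\beta^2,\qquad v=\sum_{t,s}\frac{p_t}{p_s}M_{ts}^2,\quad \beta=\|\mu-M\mu\|_P,
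\end{equation}
where $\|f\|_P^2=f^\top Pf$. The sample averages have $R(I)=T$. By \emph{equal variances} we mean that all $p_t$ are equal. In that case $R$ is a constant multiple of the summed squared error.

\section{Related Work}\label{sec:related}
We review work on combining sample averages and on choosing the graph, and then recall a property of Laplacians.

\subsection{Convex Combinations of Sample Averages}
\citet{FGF11,FGF14} prove that $W(A)$ is right-stochastic. For $T=2$ they show that the best similarity is, in our scaling, $A_{12}=1/(\mu_1-\mu_2)^2$. For larger $T$ they optimize a constant similarity under an equal-variance approximation. The best oracle in their experiments is the complete graph with $A_{rs}\propto(\mu_r-\mu_s)^{-2}$. \citet{Grimberg} also study the best weighted average of two estimates.

\citet{Marienwald} and \citet{Blanchard} choose convex weights separately for each task, and show that in high dimension the weights can be learned from data. The oracle weights of Blanchard et al.\ minimize an upper bound on the objective in (\ref{eq:phi}). So do those of \citet{Jin} in image denoising, where doubly stochastic weights are also used \citep{Chan}. Our benchmark is the exact minimum (\ref{eq:phi}), so for scalar means it is at least as demanding as any fixed convex weights. We know of no earlier bound on the best MTA risk in terms of this minimum.

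\subsection{Choosing the Graph}
\citet{ChenLiu} analyze the bias and variance of Laplacian regularization when the graph is fixed and one scale parameter is tuned. The closest result to our Theorem~\ref{thm:path} is due to \citet[Lemma 2.9]{Truell}. They show that the Gaussian maximum likelihood estimate of a Laplacian precision matrix from one sample is the path through the sorted sample, with inverse squared gaps as weights. Their problem is a convex likelihood problem, whereas ours concerns the risk of the resulting smoother, and the optimal weights differ (Corollary~\ref{cor:separated}). We use first-order conditions to exclude long edges, as they do. Our rerouting of edges is the weighted form of the path comparison method for Dirichlet forms \citep{DSC,Kahale}.

The construction behind Theorem~\ref{thm:main} can be read as a martingale birth--death chain on the means, stopped at an exponential time. \citet{CHO} tune the speed of such a process to obtain a prescribed law from one starting point. We need one choice of speed that is good from every starting point.

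\subsection{Background on the Graph Laplacian Matrix}
Matrices $(I+L)^{-1}$ are also known as forest matrices, and their stochasticity for directed graphs appears in \citet{ChebAgaev}. We use two standard facts about a matrix with non-positive off-diagonal entries \citep[Chapter 6]{BP}. If its row sums are positive, its inverse is non-negative. If it is positive definite and irreducible, its inverse has positive entries. We also use the domination principle of potential theory \citep[see][]{DMS} in the following form.

\begin{lemma}\label{lem:dom}
Let $Z$ have non-positive off-diagonal entries and positive row sums, and let $G=Z^{-1}$. If $Zh\ge0$, then $G_{ts}h_s\le G_{ss}h_t$ for all $s,t$.
\end{lemma}
\begin{proof}
The vector $f=G_{ss}h-h_sGe_s$ has $f_s=0$ and $(Zf)_t\ge0$ for $t\ne s$. Deleting row and column $s$ of $Z$ leaves a matrix with non-negative inverse, so $f\ge0$.
\end{proof}

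\section{MTA Theory}\label{sec:theory}
We treat general similarity matrices first and symmetric ones afterwards. The proofs are in the appendices.

\subsection{A Converse to the Convexity Theorem}
The convexity theorem gives $\MSE_t(W(A))\ge\phi_t$ for all $A$ and $t$. Our main result is that a single $A$ reverses all $T$ inequalities up to a constant.

\begin{theorem}\label{thm:main}
Let $\mu_1\le\dots\le\mu_T$ and $p_1,\dots,p_T>0$ be arbitrary. There is a similarity matrix $A$, with $A_{rs}=0$ unless $|r-s|=1$, such that
\[
\phi_t\le\MSE_t(W(A))\le14\,\phi_t\qquad\text{for every task }t.
\]
If the means are distinct, $14$ can be replaced by $27/2$, and the estimate minimizes
\begin{equation}\label{eq:qobj}
\sum_{t=1}^Tq_t(\bar Y_t-y_t)^2+\sum_{i=1}^{T-1}\frac{(y_{i+1}-y_i)^2}{\mu_{i+1}-\mu_i}
\end{equation}
for suitable $q_1,\dots,q_T>0$.
\end{theorem}

The matrix $A$ is in general asymmetric: neighbors $t,s$ have $A_{ts}=p_t/(q_t|\mu_t-\mu_s|)$. Since the bound holds task by task, it holds for the summed squared error and for every non-negative weighting of the tasks. The minimum MTA risk is thus determined, within a factor $14$, by the $T$ convex quadratic programs (\ref{eq:phi}).

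The best constant is strictly larger than one. Take $\mu=(-1,0,1)$ and $p=\one$. The unique minimizers in (\ref{eq:phi}) for the first two tasks are $(\frac23,\frac13,0)$ and $(\frac13,\frac13,\frac13)$. Lemma~\ref{lem:dom} with $h=We_3$ shows that every MTA matrix satisfies $W_{12}W_{23}\le W_{22}W_{13}$. These two rows violate that inequality, so no sequence of MTA matrices converges to them.

\subsection{Optimal Symmetric Task Relatedness for Arbitrary $T$}
Let $\Rs$ be the infimum of $R(W(A))$ over symmetric similarity matrices. In this class a path is exactly optimal.

\begin{theorem}\label{thm:path}
If the means are distinct, then $\Rs$ is attained. Let $A$ be any minimizer, and put $W=W(A)$, $u=W\mu$ and $z=W(\mu-u)$.
\begin{enumerate}
\item[(a)] The entries of $u$ are distinct, and $A_{rs}>0$ if and only if $u_r$ and $u_s$ are consecutive in sorted order.
\item[(b)] Each of these $T-1$ pairs satisfies
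\begin{equation}\label{eq:stat}
(u_r-u_s)(z_r-z_s)=(e_r-e_s)^\top W^3\Sigma\,(e_r-e_s).
\end{equation}
\item[(c)] With equal variances, the order of $u$ is the order of $\mu$.
\end{enumerate}
\end{theorem}

So for $T\ge3$ distinct means, neither a constant matrix nor the complete graph $A_{rs}\propto(\mu_r-\mu_s)^{-2}$ is ever optimal.

For $T=2$, put $J=1/p_1+1/p_2$ and $w=1/(1+A_{12}J)$. Then (\ref{eq:stat}) reads $w^2(1-w)(\mu_1-\mu_2)^2=w^3J$. Its solution is $A_{12}=1/(\mu_1-\mu_2)^2$, the optimum of Feldman et al. For well-separated means this formula extends to every $T$. Define
\begin{equation}\label{eq:green}
g(a,b)=\frac{\min(a,b)\,\big(n-\max(a,b)\big)}{n},\qquad a,b\in[0,n].
\end{equation}

\begin{corollary}\label{cor:separated}
Fix $p$ and a strictly increasing vector $\mu^0$, and let $\mu=\lambda\mu^0$ with $\lambda\to\infty$. For large $\lambda$, every minimizer is supported on the path $1,2,\dots,T$, and
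\[
A_{i,i+1}=\frac{1+o(1)}{\delta_i}\sum_{j=1}^{T-1}\frac{g(m_i,m_j)}{\delta_j}\Big(\frac1{p_j}+\frac1{p_{j+1}}\Big).
\]
\end{corollary}

\subsection{The Price of Symmetry}
Call $M$ \emph{balanced} if it is right-stochastic and $p^\top M=p^\top$, so that it preserves the precision-weighted grand mean. With equal variances, balanced means doubly stochastic. For symmetric $A$ the matrix $W(A)$ is balanced. Balance alone can cost a power of $T$ relative to Theorem~\ref{thm:main} (Section~\ref{sec:example}). The natural benchmark for symmetric MTA is therefore $\Rb$, the minimum of $R(M)$ over balanced $M$.

\begin{theorem}\label{thm:price}
Let $\kappa=\max\{16,\ n/\min_tp_t\}$. For all means and variances,
\[
\Rb\le\Rs\lesssim\sqrt{\frac{\log\kappa}{\log\log\kappa}}\;\Rb .
\]
For every $T\ge512$ and equal variances, so that $\kappa=T$, there are means for which
\[
\Rs\gtrsim\sqrt{\frac{\log T}{\log\log T}}\;\Rb .
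\]
\end{theorem}

\subsection{A Closed-form Path}
The optimal weights above are defined implicitly. The following symmetric choice is explicit. Proposition~\ref{prop:example} shows that its exponent $1/5$ cannot be improved by any balanced matrix.

\begin{proposition}\label{prop:explicit}
Let $\mu_1<\dots<\mu_T$ and $k=\lceil(n(\mu_T-\mu_1)^2)^{1/5}\rceil$. The path with weights
\[
A_{i,i+1}=A_{i+1,i}=\frac{\sqrt{nk}}{2\delta_i}\Big(\frac{2\min(m_i,n-m_i)}{n}\Big)^{2/3}
\]
has $R(W(A))\le5k$.
\end{proposition}

\section{Oracle Performance for Equally Spaced Means}\label{sec:example}
We compare the two oracle choices of Feldman et al.\ with the paths of Section~\ref{sec:theory}.

\begin{proposition}\label{prop:example}
Let $\mu_t=t/T$ and $p_t=1$. As $T\to\infty$, the summed squared errors have the following orders.
\begin{center}\upshape
\begin{tabular}{l|l}
\hline
Estimator & Risk\\
\hline
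Sample averages & $T$\\
Best constant similarity & $\Theta(T)$\\
$A_{rs}\propto(\mu_r-\mu_s)^{-2}$, at any scale & $\Omega(T^{1/3})$\\
Best symmetric $A$; best balanced matrix & $\Theta(T^{1/5})$\\
Path of Theorem~\ref{thm:main}; best convex combinations & $\Theta(\log T)$\\
\hline
\end{tabular}
\end{center}
\end{proposition}

\section{Summary}
MTA estimates are convex combinations of the sample averages, and with the right similarities they are, up to a factor $14$, as accurate as any fixed convex combinations. A path suffices for this. Among symmetric similarities a path is exactly optimal for the normalized risk, and we found the order of its worst-case loss against balanced combinations. We have not determined the best constant in Theorem~\ref{thm:main}, an efficient algorithm for the weights $q_t$, or whether the minimizer in Theorem~\ref{thm:path} is unique. The proofs use the order of the real line and do not cover vector means.

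\appendix
\section*{Appendix A: Proof of Theorem~\ref{thm:main}}
Assume first that the means are distinct. Let $\Lambda$ be the Laplacian of the path with weights $1/\delta_i$, so that $\Lambda\mu=e_T-e_1$. For $q\ge0$ with $q\ne0$, put
\[
Q=\diag(q),\qquad G=(Q+\Lambda)^{-1},\qquad W=GQ,\qquad h=(Q/3+\Lambda)^{-1}(e_1+e_T).
\]
Both inverted matrices are positive definite and irreducible, so $G$ and $h$ have positive entries. Also $Q^{1/2}GQ^{1/2}\preceq I$, so $0\le W_{ss}\le1$. If $q>0$, then $W\bar Y$ minimizes (\ref{eq:qobj}), and $W=(I+Q^{-1}\Lambda)^{-1}=W(A)$ with $A_{ts}=p_t/(q_t|\mu_t-\mu_s|)$ for $|t-s|=1$.

Define slopes $\alpha_i=(h_{i+1}-h_i)/\delta_i$ for $1\le i<T$, and set $\alpha_0=-1$, $\alpha_T=1$. The equation for $h$ says that
\begin{equation}\label{eq:slopes}
\alpha_s-\alpha_{s-1}=q_sh_s/3,\qquad s=1,\dots,T.
\end{equation}
Hence $\sum_sq_sh_s=6$, and the piecewise linear function $h(\cdot)$ with $h(\mu_s)=h_s$ is convex and $1$-Lipschitz. We will choose $q$ so that $h_t^2$ is comparable to both $\MSE_t(W)$ and $\phi_t$.

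\begin{lemma}\label{lem:fixed}
There is $q>0$ such that $W_{ss}=p_sh_s^2$ for all $s$.
\end{lemma}
\begin{proof}
Let $F_s(q)=\min\{1,\,p_sh_s^2-W_{ss}\}$. As $q\to0$,
\[
\min_sh_s\ge\frac{6}{\sum_sq_s}-(\mu_T-\mu_1)\to\infty,
\]
so $F$ extends continuously to $q=0$ with $F(0)=\one$. Consider a cube $[0,\bar q]^T$. If $q_s=0$, then $F_s(q)>0$. If $q_s=\bar q$, then $h_s\le6/\bar q$ and $W_{ss}\ge\bar q/(\bar q+\Lambda_{ss})$, so $F_s(q)<0$ once $\bar q$ is large enough. By Brouwer's theorem, the map that sends $q$ to the projection of $q+F(q)$ onto the cube has a fixed point. The signs of $F$ exclude the boundary. At an interior fixed point, $F=0$.
\end{proof}

Fix this $q$ from now on.

\begin{lemma}\label{lem:upper}
For every $t$, $\MSE_t(W)\le\frac32h_t^2$.
\end{lemma}
\begin{proof}
We have $(Q+\Lambda)h=\frac23Qh+e_1+e_T\ge0$. With $b=G(e_1+e_T)$, this gives $h=\frac23Wh+b$, and so $0\le b\le h$. Since $\mu-W\mu=G\Lambda\mu=G(e_T-e_1)$, the bias on task $t$ is at most $b_t$ in absolute value. Lemmas~\ref{lem:dom} and~\ref{lem:fixed} give $W_{ts}\le W_{ss}h_t/h_s=p_sh_sh_t$. Therefore
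\[
\MSE_t(W)\le h_t(Wh)_t+b_t^2=\tfrac32h_t(h_t-b_t)+b_t^2\le\tfrac32h_t^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trace}
Let $0<\lambda<1$ and $1\le a\le b\le T$. Let $\tau$ be an affine function with $\lambda h\le\tau\le h$ on $[\mu_a,\mu_b]$. Then
\[
\sum_{s=a}^bW_{ss}\le2+6(1/\lambda-1).
\]
\end{lemma}
\begin{proof}
This is clear if $b-a\le1$. Otherwise let $U=\{a+1,\dots,b-1\}$, and let $G^0$ be the inverse of the principal block $(Q+\Lambda)_{UU}$, padded with zeros. By the Schur complement formula, $G-G^0\succeq0$. Every column $f$ of $G-G^0$ satisfies $((Q+\Lambda)f)_s=0$ for $s\in U$, so its entries on $U$ are determined linearly by $f_a$ and $f_b$. Thus the principal block of $Q^{1/2}(G-G^0)Q^{1/2}$ on $\{a,\dots,b\}$ has rank at most two. Its eigenvalues lie in $[0,1]$, so its trace is at most two.

For $s\in U$,
\[
G^0_{ss}\le\big((\Lambda_{UU})^{-1}\big)_{ss}=\frac{(\mu_s-\mu_a)(\mu_b-\mu_s)}{\mu_b-\mu_a},
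\]
and (\ref{eq:slopes}) gives $q_s\le3(\alpha_s-\alpha_{s-1})/\tau(\mu_s)$. Hence
\[
\sum_{s=a}^bW_{ss}\le2+3\sum_{s\in U}(\alpha_s-\alpha_{s-1})\chi(\mu_s),\qquad
\chi(y)=\frac{(y-\mu_a)(\mu_b-y)}{(\mu_b-\mu_a)\,\tau(y)} .
\]
The function $\chi$ vanishes at $\mu_a$ and $\mu_b$, and
\[
\chi'(\mu_a)=\frac1{\tau(\mu_a)},\qquad \chi'(\mu_b)=-\frac1{\tau(\mu_b)},\qquad
\chi''(y)=-\frac{2\tau(\mu_a)\tau(\mu_b)}{(\mu_b-\mu_a)\tau(y)^3}<0 .
\]
The numbers $\alpha_s-\alpha_{s-1}$ are the jumps in slope of the non-negative function $h-\tau$. Integrating by parts twice,
\[
\sum_{s\in U}(\alpha_s-\alpha_{s-1})\chi(\mu_s)
=\frac{h_a-\tau(\mu_a)}{\tau(\mu_a)}+\frac{h_b-\tau(\mu_b)}{\tau(\mu_b)}+\int_{\mu_a}^{\mu_b}(h-\tau)\chi''
\le2(1/\lambda-1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
For every $t$, $h_t^2\le9\phi_t$.
\end{lemma}
\begin{proof}
Let $\tau(y)=h_t+\alpha_t(y-\mu_t)$. This is a supporting line of $h$, and $|\alpha_t|\le1$. Put $\theta_s=\max\{\tau(\mu_s),0\}/h_s\in[0,1]$. For $0<\lambda<1$ the function $\tau-\lambda h$ is concave, so $\{s:\theta_s>\lambda\}$ is a set of consecutive indices to which Lemma~\ref{lem:trace} applies. With Lemma~\ref{lem:fixed},
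\[
\sum_sp_sh_s^2\theta_s^2=\sum_sW_{ss}\theta_s^2=\int_0^12\lambda\sum_{s:\theta_s>\lambda}W_{ss}\,d\lambda
\le\int_0^1\big(4\lambda+12(1-\lambda)\big)d\lambda=8 .
\]
For any probability vector $w$, the Cauchy--Schwarz inequality now gives
\[
h_t=\tau(\mu_t)\le\sum_sw_sh_s\theta_s+|w^\top\mu-\mu_t|
\le\sqrt{8+1}\,\Big(\sum_s\frac{w_s^2}{p_s}+(w^\top\mu-\mu_t)^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound holds because $W$ is right-stochastic. For distinct means, Lemmas~\ref{lem:upper} and~\ref{lem:lower} give the upper bound with constant $27/2$. If there are ties, move each mean by at most $\varepsilon$ to make the sequence strictly increasing, and construct $W$ for the moved means. The move changes $\sqrt{\MSE_t(M)}$ by at most $2\varepsilon$ for every right-stochastic $M$, and hence changes $\sqrt{\phi_t}$ by at most $2\varepsilon$. At the original means,
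\[
\sqrt{\MSE_t(W)}\le\sqrt{27/2}\,(\sqrt{\phi_t}+2\varepsilon)+2\varepsilon .
\]
Since every $\phi_t$ is positive, this is at most $\sqrt{14\phi_t}$ for all $t$ when $\varepsilon$ is small.
\end{proof}

\section*{Appendix B: Proofs of Theorem~\ref{thm:path} and Corollary~\ref{cor:separated}}
For symmetric $A$ put $K=(P+L)^{-1}$. Then $W=KP$, $0\preceq K\preceq\Sigma$ and $v=\tr\big((P^{1/2}KP^{1/2})^2\big)$. In particular, increasing $L$ in the positive semi-definite order cannot increase $v$. We write $u=W\mu$ and $z=W(\mu-u)$ also when $K$ is a limit of such matrices.

\paragraph{Formulas for paths.}
Let $(Bf)_i=f_{i+1}-f_i$ for $1\le i<T$, and let $J=B\Sigma B^\top$. With the convention $x_0=x_T=0$,
\begin{equation}\label{eq:J}
x^\top Jx=\sum_t\frac{(x_t-x_{t-1})^2}{p_t},\qquad (J^{-1})_{ij}=g(m_i,m_j).
\end{equation}
For the path with weights $1/\rho_i$, the Woodbury identity gives
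\begin{equation}\label{eq:wood}
K=\Sigma-\Sigma B^\top HB\Sigma,\qquad W=I-\Sigma B^\top HB,\qquad H=(\diag(\rho)+J)^{-1},
\end{equation}
and so $BW=\diag(\rho)HB$. These formulas are continuous on $\rho\in[0,\infty)^{T-1}$. We use them to define paths with some $\rho_i=0$, and such paths still have risk at least $\Rs$. Setting $\rho_i=0$ imposes the constraint $y_i=y_{i+1}$ in the MTA objective. Hence $W$ does not depend on the order of the tasks within a block joined by zeros of $\rho$.

\paragraph{Step 1: reduction to paths.}
Suppose that $A$ has positive off-diagonal entries and that $u$ has distinct entries. Such $A$ are dense, since $u_r-u_s$ is a rational function of $A$ that is nonzero at $A=0$. Relabel so that $u$ is increasing, and let $L'$ be the Laplacian of the path with weights
\[
c_i=\frac{1}{u_{i+1}-u_i}\sum_{r\le i<s}A_{rs}(u_s-u_r)>0 .
\]
Comparing partial sums shows that $L'u=Lu=P(\mu-u)$, so the path has the same $u$ and the same bias. By Cauchy--Schwarz, for any $f$ and $r<s$,
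\[
(f_s-f_r)^2\le(u_s-u_r)\sum_{i=r}^{s-1}\frac{(f_{i+1}-f_i)^2}{u_{i+1}-u_i}.
\]
Thus $L\preceq L'$, and the risk of the path is no larger than that of $A$.

There is therefore a sequence of paths, each with increasing $u$, whose risks tend to $\Rs$. After passing to a subsequence, they share one order of the tasks, their matrices $K$ converge, and their vectors $\rho$ converge in $[0,\infty]^{T-1}$. In the limit $u$ is non-decreasing.

\paragraph{Step 2: a first-order condition.}
Let $K$ be any limit of matrices $(P+L)^{-1}$ that has risk $\Rs$, and let $b=e_r-e_s$. Adding weight $\varepsilon\ge0$ to the edge $rs$ replaces $K$ by $K-\varepsilon Kbb^\top K/(1+\varepsilon b^\top Kb)$, which is again such a limit. At $\varepsilon=0$, the derivative of $v$ is $-2b^\top KPKPKb$ and that of $\beta^2$ is $2(b^\top u)(b^\top z)$. Hence
\begin{equation}\label{eq:kkt}
(u_r-u_s)(z_r-z_s)\ge d(r,s)^2:=b^\top KPKPKb=b^\top W^3\Sigma b .
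\end{equation}
Since $P^{1/2}KP^{1/2}$ is positive semi-definite, $d(r,s)>0$ whenever $Kb\ne0$.

\paragraph{Step 3: in the limit from Step 1, every $\rho_i$ is finite.}
Suppose $\rho_i=\infty$, and let $\one_U$ be the indicator of $U=\{1,\dots,i\}$. Along the sequence, $(I-W)\one_U=KL\one_U\to0$. In the limit, therefore, $\one_U^\top PK=\one_U^\top$. It follows that $\one_U^\top Pz=\one_U^\top P(\mu-u)=0$, and the same holds for the complement of $U$. It also follows that $K(e_r-e_s)\ne0$ for $r\le i<s$. Then (\ref{eq:kkt}) and $u_r\le u_s$ give $z_r<z_s$ for all such pairs. This is impossible when $z$ has weighted mean zero on both sets.

\paragraph{Step 4: every $\rho_i$ is positive.}
Suppose that tasks $a,\dots,b$, with $a<b$, form a maximal block joined by zeros of $\rho$. Reorder the block so that $\mu_a<\dots<\mu_b$. Define $f_i=\Sigma B^\top He_i$ for $1\le i<T$, set $f_0=f_T=0$, and put
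\[
x_i=f_i^\top P\mu,\qquad y_i=f_i^\top P(\mu-u),\qquad \nu_i=\|K^{1/2}Pf_i\|_2 .
\]
From (\ref{eq:wood}),
\begin{equation}\label{eq:fi}
\frac{\partial K}{\partial\rho_i}=f_if_i^\top,\qquad K(e_{i+1}-e_i)=\rho_if_i,\qquad f_{t-1}-f_t=e_t-p_tKe_t .
\end{equation}
The first identity gives $\partial R/\partial\rho_i=2(\nu_i^2-x_iy_i)$.

If $\rho_i>0$, this derivative vanishes. The second identity then gives $f_i^\top PK(e_{i+1}-e_i)>0$, so $\nu_i>0$. It also gives $\rho_ix_i=u_{i+1}-u_i\ge0$. Hence $x_i,y_i>0$. At $i=0$ and $i=T$ all three quantities are zero. So at both $i=a-1$ and $i=b$ we have $x_i,y_i\ge0$ and $x_iy_i=\nu_i^2$.

For $a\le t\le b$, the quantities $K^{1/2}e_t$, $u_t$ and $z_t$ do not depend on $t$. The third identity in (\ref{eq:fi}) then shows that $K^{1/2}Pf_i$ is an affine function of $m_i$ for $a-1\le i\le b$. It also shows that
\[
\frac{x_t-x_{t-1}}{p_t}=u_t-\mu_t,\qquad \frac{y_t-y_{t-1}}{p_t}=u_t+z_t-\mu_t .
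\]
Thus, as functions of $m_i$ on this range, $\nu$ is convex while $x$ and $y$ are strictly concave. Write $m_a=(1-\theta)m_{a-1}+\theta m_b$ with $0<\theta<1$. By Cauchy--Schwarz,
\[
x_ay_a>\big((1-\theta)x_{a-1}+\theta x_b\big)\big((1-\theta)y_{a-1}+\theta y_b\big)
\ge\big((1-\theta)\nu_{a-1}+\theta\nu_b\big)^2\ge\nu_a^2 .
\]
Increasing $\rho_a$ would therefore bring the risk below $\Rs$, a contradiction. By Steps 3 and 4, $\Rs$ is attained by a finite $A$.

\paragraph{Step 5: parts (a) and (b).}
Let $A$ be any minimizer. Its matrix $K$ is positive definite, and (\ref{eq:kkt}) is an equality whenever $A_{rs}>0$. Since $d(r,s)>0$ for $r\ne s$, the entries of $u$ are distinct and $z$ has the same order as $u$. If $u_r<u_t<u_s$, then
\begin{align*}
\sqrt{(u_s-u_r)(z_s-z_r)}&\ge\sqrt{(u_t-u_r)(z_t-z_r)}+\sqrt{(u_s-u_t)(z_s-z_t)}\\
&\ge d(r,t)+d(t,s)>d(r,s).
\end{align*}
The last inequality is strict because $d$ comes from a positive definite form and $e_r-e_t$, $e_t-e_s$ are linearly independent. Hence $A_{rs}=0$, and only consecutive pairs can have positive weight. If a consecutive pair had weight zero, the argument of Step 3 would give a contradiction. This proves (a), and equality in (\ref{eq:kkt}) is (b).

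\paragraph{Step 6: part (c).}
Rescale so that $p=\one$, and label the tasks so that $u$ is increasing. The path weights satisfy $c_i(u_{i+1}-u_i)=\sum_{t>i}(\mu_t-u_t)$. Suppose that $\mu$ differs from its increasing rearrangement $\mu^\uparrow$, and define $c_i'$ by the same equation with $\mu^\uparrow$ in place of $\mu$. Then $c_i'\ge c_i$, so the new path has no larger $v$. It maps $\mu^\uparrow$ to $u$, and $\|\mu^\uparrow-u\|_2<\|\mu-u\|_2$ by the rearrangement inequality. Permuting its labels gives a similarity matrix with smaller risk at $\mu$, a contradiction. \qed

\begin{proof}[Proof of Corollary~\ref{cor:separated}]
A minimizer has risk at most $T$, so $\mu-u$ stays bounded. For large $\lambda$ the vector $u$ is therefore increasing, with $u_{i+1}-u_i=\delta_i+O(1)$. The numbers $x_i=A_{i,i+1}(u_{i+1}-u_i)$ satisfy $B^\top x=P(\mu-u)$, so they are bounded. Hence $A\to0$, $W\to I$ and $\diag(\rho)H\to I$. Since $Bz=\diag(\rho)HJx$, equation (\ref{eq:stat}) gives $\lambda(Jx)_j\to J_{jj}/(\mu^0_{j+1}-\mu^0_j)$. Multiply by $J^{-1}$, whose entries are given in (\ref{eq:J}) and are positive, and use $J_{jj}=1/p_j+1/p_{j+1}$.
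\end{proof}

\section*{Appendix C: A Risk Bound for Paths and Proof of Proposition~\ref{prop:explicit}}
For a finite set $\cC\subset(0,n)$, let $g_\cC$ be the Green function of $-d^2/da^2$ with zero boundary values on $\cC\cup\{0,n\}$. On each component interval it has the form (\ref{eq:green}), and it vanishes between different components. In particular, $g_\cC(a,b)$ is at most the distance from $a$ to $\cC\cup\{0,n\}$, and likewise for $b$. The kernel $g-g_\cC$ is positive semi-definite of rank $|\cC|$, because $g$ is the covariance of a Brownian bridge and $g_\cC$ is its covariance given the values on $\cC$. The variance bound below is the usual bracketing of eigenvalues.

\begin{lemma}\label{lem:pathrisk}
Let $\tilde\mu$ be non-decreasing. Let $X$ be absolutely continuous on $[0,n]$, zero at the endpoints and positive between them. Let $W$ be the path (\ref{eq:wood}) with $\rho_i=(\tilde\mu_{i+1}-\tilde\mu_i)/X(m_i)$. Then $\|(I-W)\tilde\mu\|_P^2\le\int_0^n(X')^2$, and for every finite $\cC\subset(0,n)$,
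\[
v(W)\le1+|\cC|+\min\Big\{\sum_{i,j}\rho_i\rho_j\,g_\cC(m_i,m_j)^2,\ \frac14\sum_i\rho_i\,g_\cC(m_i,m_i)\Big\}.
\]
\end{lemma}
\begin{proof}
Put $\xi_i=X(m_i)$ and $x=HB\tilde\mu=(I-HJ)\xi$. Since $0\preceq J^{1/2}HJ^{1/2}\preceq I$, equations (\ref{eq:J}) and (\ref{eq:wood}) give
\[
\|(I-W)\tilde\mu\|_P^2=x^\top Jx\le\xi^\top J\xi\le\int_0^n(X')^2 .
\]
By (\ref{eq:wood}), the eigenvalues of $W$ are $1$ and the numbers $\eta/(1+\eta)$, where $\eta$ runs over the eigenvalues of the matrix $\big(\sqrt{\rho_i\rho_j}\,g(m_i,m_j)\big)$. Replacing $g$ by $g_\cC$ subtracts a positive semi-definite matrix of rank at most $|\cC|$. By interlacing, this lowers $\sum(\eta/(1+\eta))^2$ by at most $|\cC|$. Finally, $v(W)=\tr W^2$ and $(\eta/(1+\eta))^2\le\min\{\eta^2,\eta/4\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Let $\omega(a)=2\min(a,n-a)/n$ and $X=\frac12\sqrt{nk}\,\omega^{2/3}$, so that $\int(X')^2=4k/3$. Let $\cC$ consist of the $2k-1$ points where $\omega=(j/k)^3$ for some $1\le j\le k$. Taking $j=\lfloor k\,\omega(a)^{1/3}\rfloor$ gives
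\[
g_\cC(a,a)\le\frac n2\big(\omega(a)-(j/k)^3\big)\le\frac{3n}{2k}\,\omega(a)^{2/3}.
\]
Hence $\sum_i\rho_ig_\cC(m_i,m_i)\le3\sqrt n\,(\mu_T-\mu_1)k^{-3/2}\le3k$. Lemma~\ref{lem:pathrisk} with $\tilde\mu=\mu$ gives $R\le4k/3+2k+3k/4\le5k$.
\end{proof}

\section*{Appendix D: Proof of Theorem~\ref{thm:price}}
The inequality $\Rb\le\Rs$ holds because symmetric MTA matrices are balanced.

\subsection*{The upper bound}
We use a standard almost-orthogonality estimate. Suppose that sets $F_j$ of positive finite measure satisfy $|F_{j+1}|\le|F_j|/2$. The Gram matrix of their normalized indicators has entries at most $2^{-|j-l|/2}$, so its norm is at most $6$. Consequently
\begin{equation}\label{eq:bessel}
\sum_j\frac1{|F_j|}\Big(\int_{F_j}f\Big)^2\le6\int f^2,\qquad
\int\Big(\sum_jc_j\one_{F_j}\Big)^2\le6\sum_jc_j^2|F_j| .
\end{equation}

Sort the means and put $\ell=\log\kappa/\log\log\kappa\ge1$. Fix a balanced $M$, and let $v$ and $\beta$ be as in (\ref{eq:risk}) for $M$. Identify task $t$ with the cell $(m_{t-1},m_t]$, so that vectors become step functions on $[0,n]$. Let $d\mu$ be the measure with mass $\delta_i$ at $m_i$. Define a kernel $k$ on $[0,n]^2$ to equal $M_{ts}/p_s$ on the product of cells $t$ and $s$, and write $k(F)=\iint_Fk$. Since $M$ is balanced, $k$ integrates to one in each variable. Also $\iint k^2=v$, and $v\ge1$ by Cauchy--Schwarz.

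Let $x(a)=\int_0^a(M\mu-\mu)$. Then $x(0)=x(n)=0$ and $\int(x')^2=\beta^2$. Writing $\mu$ as a constant plus a sum of steps gives
\begin{equation}\label{eq:Psi}
x(a)=\int\Psi(a,s)\,d\mu(s),\qquad
\Psi(a,s)=\begin{cases}k([0,a]\times[s,n]),&s\ge a,\\ k([a,n]\times[0,s]),&s\le a.\end{cases}
\end{equation}
In particular, $x\ge0$.

\paragraph{Step 1: removing small jumps.}
Let $a_j=n2^{-j}$ for $j\ge1$. Partition $(0,n)$ into the dyadic intervals $E_j=(a_j/2,a_j]$ and their mirror images, assigning the midpoint to $E_1$. Call $E_j$ \emph{heavy} if $k([0,a_j]^2)>a_j/4$, and \emph{light} otherwise. Classify the mirror images in the mirrored way. By (\ref{eq:bessel}), at most $96v$ intervals on each side are heavy.

If $E_j$ is light and $s\in E_j$, then $\Psi(a_j,s)=s-k([0,a_j]\times[0,s])\ge a_j/4$. Hence $d\mu(E_j)\le4x(a_j)/a_j$. Let $\tilde\mu$ be obtained from $\mu$ by deleting all jumps in light intervals. Up to an additive constant, the jumps deleted on the left form a function bounded in absolute value by $\sum_j(4x(a_j)/a_j)\one_{[0,a_j]}$. By both parts of (\ref{eq:bessel}), its squared norm is at most $96\sum_jx(a_j)^2/a_j\le576\beta^2$. The right side is treated in the same way, so
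\begin{equation}\label{eq:tilde}
\min_c\|\mu-\tilde\mu-c\one\|_P^2\lesssim\beta^2 .
\end{equation}

Split the heavy intervals into $O(v)$ pieces $I$ in total, each with $\iint_{I\times[0,n]}k^2\le1/16$. We take each piece to be closed and put its endpoints in $\cC$.

\paragraph{Step 2: nested intervals in one piece.}
Fix a piece $I$ and set $I_1=I$. Given $I_j=[a,b]$, let $f(s)=\Psi(a,s)+\Psi(b,s)$. By (\ref{eq:Psi}), $\int_{I_j}f\,d\mu\le2\max_Ix$. For $a\le s\le s'\le b$,
\begin{equation}\label{eq:two}
f(s)+f(s')\ge\Psi(a,s)+\Psi(b,s')\ge(s'-s)-k(I_j\times[s,s']).
\end{equation}
Let $s_j$ minimize $f$ on $I_j$. Let $F_j\subset I_j$ be a longest interval that has $s_j$ as an endpoint and satisfies $k(I_j\times F_j)\ge|F_j|/2$. Its length $\theta_j$ may be zero. By Cauchy--Schwarz, $\theta_j\le|I_j|/4$. Set
\[
I_{j+1}=I_j\cap[s_j-\theta_j,s_j+\theta_j],\qquad S_j=I_j\setminus I_{j+1},
\]
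so that $|I_{j+1}|\le2\theta_j\le|I_j|/2$. For $s\in S_j$, inequality (\ref{eq:two}) and the choices of $s_j$ and $F_j$ give $f(s)\ge|s-s_j|/4$. Therefore
\begin{equation}\label{eq:shell}
\int_{S_j}|s-s_j|\,d\mu(s)\le8\max_Ix .
\end{equation}
Stop at the first $N\ge0$ with $|I_{N+1}|<\min_tp_t$. The interval $I_{N+1}$ contains at most one of the points $m_i$. Add that point to $\cC$, or any point of $I_{N+1}$ if there is none. Over all pieces, $|\cC|\lesssim v$.

We claim that $N\lesssim\ell$, and may assume $N\ge2$. For $j<N$, the rectangles $I_j\times F_j$ have positive areas that shrink by a factor of at least two at each step. By (\ref{eq:bessel}), $\sum_{j<N}\theta_j/(4|I_j|)\le6/16$. Hence $\sum_{j<N}|I_{j+1}|/|I_j|\le3$. The product of these ratios is $|I_N|/|I_1|\ge1/\kappa$. The inequality of arithmetic and geometric means gives $((N-1)/3)^{N-1}\le\kappa$, which proves the claim.

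\paragraph{Step 3: the path.}
Let $\bar x$ be the least concave majorant of $x$. It interpolates $x$ linearly between some of the points $m_i$, so $\int(\bar x')^2\le\beta^2$. Apply Lemma~\ref{lem:pathrisk} to $\tilde\mu$ with
\[
X(a)=\ell^{1/4}\big(\bar x(a)+a(n-a)n^{-3/2}\big).
\]
The matrix $I-W$ annihilates constants and is a contraction for $\|\cdot\|_P$. With (\ref{eq:tilde}), this gives
\[
\|(I-W)\mu\|_P^2\lesssim\sqrt\ell\,(\beta^2+1).
\]

To bound the variance, let $d\rho$ be the measure with mass $\rho_i$ at $m_i$. It is carried by the pieces. A non-negative concave function on $[0,n]$ varies by a factor of at most two on the closure of each dyadic interval. Thus $X\ge\frac12\ell^{1/4}\max_Ix$ on each piece $I$. Write $\zeta(s)=|s-s_j|$ for $s\in S_j$. By (\ref{eq:shell}),
\[
\int_{S_j}\zeta\,d\rho\le16\,\ell^{-1/4}.
\]
For $s\in S_j$ we have $\theta_j<\zeta(s)\le|I_j|$. Since $I_{j+1}$ meets $\cC$, the distance from $s$ to $\cC$ is at most $2\zeta(s)$. If $s'\in S_l$ with $l>j$, then $\zeta(s')/\zeta(s)\le2|I_l|/|I_{j+1}|\le2^{2-(l-j)}$. So for all $j,l$ and all $s\in S_j$, $s'\in S_l$,
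\[
g_\cC(s,s')^2\le4\min\{\zeta(s),\zeta(s')\}^2\le16\cdot2^{-|j-l|}\,\zeta(s)\zeta(s').
\]
Points of $\cC$, and pairs of points from different pieces, contribute nothing to $\iint g_\cC^2\,d\rho\,d\rho$. Each piece therefore contributes $O(N\ell^{-1/2})=O(\sqrt\ell)$. Lemma~\ref{lem:pathrisk} gives $v(W)\lesssim\sqrt\ell\,v$. Since $v\ge1$, we conclude that $\Rs\le R(W)\lesssim\sqrt\ell\,R(M)$. \qed

\subsection*{The lower bound}
Rescale so that $p=\one$. Let $d$ be the largest integer with $16d^{2d+1}\le T$. Then $d\ge2$ and $d\gtrsim\log T/\log\log T$. Put $c_j=d^j$ for $0\le j\le d$. Divide the tasks into groups $C_0,\dots,C_{d+1}$ of sizes $n_0,\dots,n_{d+1}$, where $n_j=c_{j-1}+c_j$ for $1\le j\le d$. These middle groups use at most $4d^d$ tasks, so we can take $n_0,n_{d+1}\ge T/3$. Give all tasks in a group the same mean, and let the mean of $C_{j+1}$ exceed that of $C_j$ by $\sqrt T/c_j$.

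Define a symmetric matrix $M$ as follows. Its entries between $C_j$ and $C_{j+1}$ equal $c_j/(n_jn_{j+1})$. Its entries within $C_0$ equal $(1-c_0/n_0)/n_0$, and those within $C_{d+1}$ equal $(1-c_d/n_{d+1})/n_{d+1}$. All other entries are zero. Then $M$ is doubly stochastic and unbiased on the middle groups. Its squared bias is $T/n_0+T/n_{d+1}\le6$. Since $n_j\ge c_j$ and $n_{j+1}\ge dc_j$, its variance is at most $2+2(d+1)/d\le5$. Hence $\Rb\le11$.

Now let $A$ be any symmetric similarity matrix, with $u=W\mu$ and $\beta=\|\mu-u\|_2$. We show that $R(W)\ge\sqrt d/9$, and may assume $\beta\le d^{1/4}$. Every gap between groups is then at least $4\beta$. Fix $0\le j\le d$ and let $U=C_{j+1}\cup\dots\cup C_{d+1}$. For $r\notin U$ and $s\in U$ we have $u_s-u_r\ge\sqrt T/(2c_j)$. From $Lu=\mu-u$,
\[
\sum_{r\notin U,\ s\in U}A_{rs}(u_s-u_r)=\sum_{s\in U}(\mu_s-u_s)\le\beta\sqrt T .
\]
So the total weight across this cut is at most $2\beta c_j$. It follows that the orthonormal vectors $f_j=\one_{C_j}/\sqrt{n_j}$, $1\le j\le d$, satisfy $f_j^\top Lf_j\le2\beta$. By Jensen's inequality,
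\[
v(W)=\tr(I+L)^{-2}\ge\sum_{j=1}^d(1+f_j^\top Lf_j)^{-2}\ge\frac{d}{(1+2d^{1/4})^2}\ge\frac{\sqrt d}{9}.
\]
Therefore $\Rs\ge\sqrt d\,\Rb/99$. \qed

\section*{Appendix E: Proof of Proposition~\ref{prop:example}}
Let $\mu^\circ$ be $\mu$ minus its average, and let $V=\|\mu^\circ\|_2^2=(T^2-1)/(12T)$.

\paragraph{Constant similarity.}
Here $W$ multiplies vectors orthogonal to $\one$ by some $w\in(0,1]$. The risk is $1+(T-1)w^2+V(1-w)^2$, and its minimum has order $T$.

\paragraph{Inverse squared differences.}
Write $A_{rs}=\lambda T/(r-s)^2$ with $\lambda\ge0$. All off-diagonal entries are at least $\lambda/T$, so $L\succeq\lambda I$ on the orthogonal complement of $\one$. Thus $\beta^2\ge V\lambda^2/(1+\lambda)^2$, which is $\Omega(T^{1/3})$ if $\lambda\ge T^{-1/3}$. For smaller $\lambda$, use the orthonormal Fourier vectors $f_j(t)=T^{-1/2}e^{\mathrm{i}\theta_jt}$ with $\theta_j=2\pi j/T$, $0\le j<T$. They satisfy
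\[
f_j^*Lf_j\le\lambda T\sum_{l\ge1}\frac{2(1-\cos l\theta_j)}{l^2}=\lambda T\Big(\pi\theta_j-\frac{\theta_j^2}2\Big)\le2\pi^2\lambda j .
\]
By Jensen's inequality, $v\ge\sum_j(1+2\pi^2\lambda j)^{-2}\gtrsim T^{1/3}$.

\paragraph{Symmetric similarities and balanced matrices.}
Proposition~\ref{prop:explicit} gives $\Rb\le\Rs\le5\lceil T^{1/5}\rceil$. For the lower bound, let $M$ be doubly stochastic. We may assume $\beta\le T^{1/10}$. View row $t$ as a distribution on $\{1,\dots,T\}$ with standard deviation $\tau_t$. By Chebyshev's inequality it puts mass at least $3/4$ on at most $1+4\tau_t$ integers, so $\sum_sM_{ts}^2\ge\frac9{16}(1+4\tau_t)^{-1}$. Since the columns of $M$ sum to one,
\[
\sum_t\tau_t^2=T^2\big(\|\mu^\circ\|_2^2-\|M\mu^\circ\|_2^2\big)\le2T^2\sqrt V\,\beta\le T^{13/5}.
\]
The average of the $\tau_t$ is therefore at most $T^{4/5}$, and Jensen's inequality gives $v\ge\frac9{80}T^{1/5}$.

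\paragraph{General similarities and convex combinations.}
For $t\le(T+1)/2$, the average of $\bar Y_1,\dots,\bar Y_{2t-1}$ is unbiased for $\mu_t$, so $\phi_t\le1/(2t-1)$. By symmetry, $\sum_t\phi_t\le2+\log T$. Conversely, let $t\ge T^{2/3}$ and let $w$ be a probability vector. If its absolute bias exceeds $t/T$, its squared bias is at least $1/t$. Otherwise its mean index is at most $2t$. By Markov's inequality it then puts mass at least $1/2$ on indices up to $4t$, so its variance is at least $1/(16t)$. Hence $\sum_t\phi_t$ has order $\log T$, and Theorem~\ref{thm:main} gives the same order for MTA. \qed

\end{document}
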